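\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\operatorname{Sh}}

\title{A Uniqueness Theorem for Non-Additive Explanations\\ of Model Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniqueness theorem behind SHAP assumes addition twice: attributions must sum to the prediction, and a feature's contribution is measured by subtracting two outputs. We remove both assumptions. The prediction need only be \emph{recoverable} from the explanation, by any rule at all, and contributions may be measured by any continuous \emph{contrast} between outputs. For scalar outputs, we prove that a continuous, symmetric method of this kind exists only if the contrast is equivalent to a difference on some scale, and that the attributions are then monotone functions of the Shapley values on that scale. For outputs in a manifold, attributions of the same dimension, and at least three features, the analogous conclusion holds locally for every contrast and globally for complete contrasts. With exactly two features, non-commutative solutions appear, and we classify them for complete contrasts. Examples show that each hypothesis is needed. The theorem of Young, and of Lundberg and Lee, is a special case.
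\end{abstract}

\section{Introduction}

The usual argument for explaining a prediction with Shapley values \cite{shapley} is a uniqueness theorem. Lundberg and Lee \cite[Theorem 1]{ll}, building on Young \cite{young}, stated that no other additive feature attribution method satisfies local accuracy, missingness and consistency. Symmetry has to be added to this list, and the statement then holds \cite{vb}. The theorem is silent about methods that are not additive. Attributions might be multiplied, or composed, or passed to a learned decoder, and contributions might be measured by ratios or relative changes. Lundberg and Lee name other classes of explanation models as a direction for further work, and one might expect such classes to contain new solutions.

We show that, apart from changes of scale and an exception at two features, they do not. There are three results.

\begin{enumerate}[leftmargin=*]
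\item We define a class of attribution methods in which no arithmetic is given on outputs, contributions or attributions (Section \ref{sec:class}). Four properties force an additive scale to exist, and force the attributions to be relabeled Shapley values on that scale (Section \ref{sec:main}).

\item We identify the exception. With two features, the additive scale can be replaced by a non-commutative Lie group, and a third feature forces commutativity. It follows that several natural ways of measuring contributions admit no explanation method at all (Section \ref{sec:which}).

\item We show that the hypotheses cannot be dropped. In particular, with two numbers per feature in place of one, an explanation of a scalar output need not determine the Shapley values (Section \ref{sec:sharp}).
\end{enumerate}

\section{General Feature Attribution Methods}
\label{sec:class}

Fix an input $x$ and let $N=\{1,\dots,M\}$ index the simplified features present in it. Absent features are discarded, which takes care of missingness. A model $f$ defines a \emph{game} $v:2^N\to Y$, where $Y$ is the output space and $v(S)$ is the output when only the features in $S$ are kept. In the notation of \cite{ll}, $v(S)=f(h_x(z'))$ with $z'$ the indicator vector of $S$. The prediction is $v(N)$ and the base value is $\phi_0=v(\varnothing)$. As in \cite{young,ll}, a method must explain every game. We write $S\cup i$ for $S\cup\{i\}$, and $u_i(S)=\mathbf 1[i\in S]$.

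Outputs, contributions and attributions take values in spaces $Y$, $Z$ and $A$. These are topological manifolds (Hausdorff, second countable, without boundary) of one dimension $k\ge1$, and $Y$ is connected. In the \emph{scalar setting}, $Y$ is an open interval and $Z=A=\R$.

\begin{definition}
A \textbf{contrast} is a continuous map $\delta:Y\times Y\to Z$ such that each $\delta(a,\cdot)$ is injective and $\delta(a,a)$ is the same point $e$ for all $a$. It is \textbf{complete} if each $\delta(a,\cdot)$ maps onto $Z$. The \textbf{contributions} of feature $i$ in $v$ are the values $\delta(v(S),v(S\cup i))$, indexed by $S\subseteq N\setminus i$.
\end{definition}

Completeness means that any contribution can be applied to any starting output. Subtraction is complete on $\R$ but not on $(0,1)$.

\begin{definition}
A \textbf{general feature attribution method} assigns to each game $v$ attributions $\phi_1(v),\dots,\phi_M(v)\in A$. Its explanation model is $g(z')=\Gamma(z';\phi_0,\phi_1,\dots,\phi_M)$, where $\Gamma$ is an arbitrary fixed function with values in $Y$.
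\end{definition}

\begin{definition}
A \textbf{link} for $\delta$ on an open set $Y_0\subseteq Y$ is a homeomorphism $\ell$ from $Y_0$ onto an open convex subset of $\R^k$ such that, for all $a,b,c,d\in Y_0$,
\begin{equation}
\label{eq:link}
\delta(a,b)=\delta(c,d)\iff \ell(b)-\ell(a)=\ell(d)-\ell(c).
\end{equation}
\end{definition}

A link turns $v$ into the vector-valued game $w=\ell\circ v$, whose Shapley values are
\[
\Sh_i(w)=\sum_{S\subseteq N\setminus i}\frac{|S|!\,(M-|S|-1)!}{M!}\,\bigl[w(S\cup i)-w(S)\bigr].
\]
Each of the three families of methods below starts from a given link.

\subsection{Additive Methods}
The class of \cite{ll} has $Y=Z=A=\R$, $\delta(a,b)=b-a$ and $g(z')=\phi_0+\sum_i\phi_iz_i'$. Biccari et al.\ \cite{biccari} treat outputs in $\R^k$ and obtain coordinatewise Shapley values from efficiency, symmetry, the dummy axiom and linearity. In both cases the link is the identity.

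\subsection{Multiplicative Methods}
Ortmann's value \cite{ortmann} and X-SHAP \cite{xshap} explain a positive output by factors, which multiply the base value to give the prediction. Here $\delta(a,b)=b/a$ and the link is the logarithm.

\subsection{Shapley Compositions}
No\'e et al.\ \cite{noe} explain a probability vector by points of the open simplex, with axioms written in the vector space operations of Aitchison geometry. The contrast is the normalized vector of ratios and the link is a log-ratio map. For two classes this is the log-odds scale.

\subsection{Contrasts with No Given Link}
\label{sec:nolink}
Other contrasts come with no additive scale. The \emph{certainty factor} \cite{mycin} on $(0,1)$ is $(b-a)/(1-a)$ for $b\ge a$ and $(b-a)/a$ for $b\le a$. For a model that predicts a mean and a standard deviation, the \emph{location--scale contrast} is
\[
\delta\bigl((\mu,\sigma),(\mu',\sigma')\bigr)=\bigl((\mu'-\mu)/\sigma,\ \sigma'/\sigma\bigr).
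\]
For a model that predicts an orientation, the natural contrast is the relative rotation $a^{-1}b$. Section \ref{sec:which} settles all three cases.

\section{Four Properties Force a Link and Shapley Values}
\label{sec:main}

Local accuracy asks that $g(1,\dots,1)$ equal the prediction. Some $\Gamma$ achieves this exactly when the following property holds. No continuity, monotonicity or symmetry is required of $\Gamma$.

\begin{property}[Recoverability]
If $v(\varnothing)=w(\varnothing)$ and $\phi_i(v)=\phi_i(w)$ for all $i\in N$, then $v(N)=w(N)$.
\end{property}

Of consistency we keep only the case of equality, which needs no order on $Z$ or $A$. Young \cite{young} observed that this case suffices in the additive setting.

\begin{property}[Marginality]
If feature $i$ has the same contributions in $v$ and $w$, then $\phi_i(v)=\phi_i(w)$.
\end{property}

Features $i$ and $j$ are \emph{interchangeable} in $v$ if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$. We use the weak form of symmetry, which concerns only such pairs.

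\begin{property}[Symmetry]
If $i$ and $j$ are interchangeable in $v$, then $\phi_i(v)=\phi_j(v)$.
\end{property}

The last property prevents a method from packing several numbers into the digits of one. In the setting of \cite{ll} it follows from local accuracy and consistency.

\begin{property}[Continuity]
Each $\phi_i$ is a continuous function of $v\in Y^{2^N}$.
\end{property}

We call a method \emph{admissible} if it has Properties 1--4.

\begin{theorem}
\label{thm:main}
Suppose that $M\ge3$, or that $M\ge2$ and $k=1$. Let $\delta$ be any contrast and let $\phi$ be admissible.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every output has an open neighborhood $Y_0$ on which $\delta$ has a link $\ell$, and there is a continuous injective map $\rho:\ell(Y_0)-\ell(Y_0)\to A$ such that
\begin{equation}
\label{eq:main}
\phi_i(v)=\rho\bigl(\Sh_i(\ell\circ v)\bigr)
\end{equation}
for every feature $i$ and every game $v$ with values in $Y_0$.
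\item If $\delta$ is complete, then (a) holds with $Y_0=Y$ and $\ell(Y)=\R^k$.
\item In the scalar setting, whether or not $\delta$ is complete, it has a link $\ell$ on all of $Y$. Moreover $\phi_i(v)=\rho_i(\Sh_i(\ell\circ v))$ for every game $v$, where each $\rho_i$ is continuous and strictly monotone.
\end{enumerate}
Conversely, for any link $\ell$ on $Y$ and any continuous injective $\rho$, Equation \ref{eq:main} defines an admissible method.
\end{theorem}

All proofs not given in the main text are in the Supplementary Material. In (c), symmetry says exactly that $\rho_i$ and $\rho_j$ agree at every value that $i$ and $j$ can share as interchangeable features. If the method commutes with permutations of the features, the $\rho_i$ coincide everywhere.

In cases (b) and (c) the decoding rule is also determined. Taking $\rho_i=\rho$ in (b), every locally accurate explanation model satisfies
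\begin{equation}
\label{eq:decoder}
\Gamma(1,\dots,1;\phi_0,\dots,\phi_M)=\ell^{-1}\Bigl(\ell(\phi_0)+\sum_{i=1}^M\rho_i^{-1}(\phi_i)\Bigr)
\end{equation}
on all explanations that occur. The sum that \cite{ll} builds into its definition is therefore a consequence of the properties. The theorem strengthens the classical one even when contributions are ordinary differences.

\begin{corollary}
\label{cor:classic}
Let $Y=Z=A=\R$, $\delta(a,b)=b-a$ and $M\ge2$. The admissible methods are exactly $\phi_i=\rho\circ\Sh_i$ with $\rho$ continuous and strictly monotone. Every symmetric method that is consistent in the sense of \cite{ll} and satisfies $\phi_0+\sum_i\phi_i(v)=v(N)$ is admissible, and its $\rho$ is the identity.
\end{corollary}

The closest earlier results weaken local accuracy, known in game theory as efficiency, in other ways. Dropping it while keeping linearity gives the semivalues \cite{dnw}. Einy and Haimanko \cite{eh} and Casajus \cite{casajus} replace it by a gain--loss axiom, together with the dummy axiom and either a transfer axiom or differential marginality. These axioms all use the addition of the real line, which Theorem \ref{thm:main} has to construct.

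Two ideas in the proof have precedents elsewhere. Jordan \cite{jordan} characterized the competitive mechanism using a message space of minimal dimension, and our dimension hypothesis plays a similar role. The passage from a composition law to a difference scale is classical in measurement theory \cite{klst}. There the composition law is an axiom, while here it is derived.

\section{Which Contrasts Can Be Explained}
\label{sec:which}

\subsection{Two Features}
The proof of Theorem \ref{thm:main} uses two features to construct a group and a third to show that the group is commutative. The third feature is necessary. Consider maps $\lambda$ from outputs into a Lie group $G$ that satisfy the non-commutative form of Equation \ref{eq:link}:
\begin{equation}
\label{eq:grouplink}
\delta(a,b)=\delta(c,d)\iff\lambda(a)^{-1}\lambda(b)=\lambda(c)^{-1}\lambda(d).
\end{equation}

\begin{theorem}
\label{thm:two}
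Let $M=2$ and let $\delta$ be complete. An admissible method exists for some $A$ if and only if there is a homeomorphism $\lambda$, satisfying Equation \ref{eq:grouplink}, from $Y$ onto a Lie group $G$ in which squaring is injective. In that case, with $v_S=\lambda(v(S))$, the admissible methods are exactly
\begin{equation}
\label{eq:two}
\phi_1(v)=\rho\bigl(v_\varnothing^{-1}v_1v_2^{-1}v_{12}\bigr),\qquad
\phi_2(v)=\rho\bigl(v_\varnothing^{-1}v_2v_1^{-1}v_{12}\bigr),
\end{equation}
where $\rho:G\to A$ is continuous and injective.
\end{theorem}

\subsection{Specific Output Types}
We can now return to the contrasts of Section \ref{sec:nolink}.

\begin{corollary}
\label{cor:examples}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The certainty factor has no real-valued admissible method for any $M\ge2$.
\item The location--scale contrast has an admissible method for $M=2$ and none for $M\ge3$.
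\item If $Y$ is compact, as for angles, directions or rotations, then no contrast has an admissible method for any $M\ge2$.
\end{enumerate}
\end{corollary}

Part (a) is related to Heckerman's observation that certainty factors conflict with their own combination rules \cite{heckerman}. Part (c) is analogous to Eckmann's topological obstructions to averaging \cite{eckmann}.

\section{Counterexamples to Weaker Hypotheses}
\label{sec:sharp}

\subsection{Removing a Property}
If any one of Properties 1--3 is removed, every contrast has a method with the remaining three properties. Without recoverability, take a constant method. Without marginality, take $\phi_i(v)=v(N)$. Without symmetry, add the features in a fixed order, as in \cite{vb}, and take $\phi_i(v)=\delta(v(\{1,\dots,i-1\}),v(\{1,\dots,i\}))$.

Continuity is needed even for subtraction on $\R$ and even under full consistency. Enumerate the rationals as $r_1,r_2,\dots$ and put
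\[
J(s,t)=\sum_{n\ge1}\bigl(3^{-2n}\mathbf 1[r_n<s]+3^{-2n-1}\mathbf 1[r_n<t]\bigr).
\]
This function is injective and increasing in each argument. Hence $\phi_i(v)=J(\Sh_i(v),\,v(\{i\})-v(\varnothing))$ is recoverable, consistent and symmetric. For $M\ge2$ it is not a function of $\Sh_i(v)$.

\subsection{Larger Attributions}
The dimension of $A$ cannot be less than $k$. Indeed, on games with a fixed base value and with $v(S)=b$ for all $S\ne\varnothing$, the common attribution is a continuous injective function of $b$. One extra dimension already allows explanations that do not determine the Shapley values.

Take subtraction on $\R$, $M=5$ and $A=\R^2$. Expand $v=\sum_Td_T\prod_{j\in T}u_j$. With $T$ and $T'$ ranging over three-element sets, define
\[
s_i=\sum_{T\ni i}d_T,\qquad q_i=\sum_{T\ni i}\sum_{T'\ni i}\frac{d_Td_{T'}}{|T\cap T'|},\qquad \phi_i(v)=(\Sh_i(v)+q_i,\ s_i).
\]
The contributions of $i$ determine every $d_T$ with $i\in T$, so marginality holds, and symmetry and continuity are clear. Any two three-element subsets of $N$ meet, so $\sum_iq_i=(\sum_Td_T)^2=(\frac13\sum_is_i)^2$. This gives recoverability.

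The game $(u_1-u_2)(u_3-u_4)u_5$ has $\Sh=0$, $s=0$ and $q=\frac13(-1,-1,-1,-1,4)$. For this $q$, the game $\sum_iq_iu_i$ has the same base value and the same attributions, but its Shapley values are $q\ne0$.

\subsection{Incomplete Contrasts in Higher Dimension}
Part (a) of Theorem \ref{thm:main} cannot be made global for all contrasts. Let $M\ge3$, $m=M!$ and $Z=A=(\R/\mathbb Z)\times\R^2$. Take $\delta(a,b)=b-a$ on the solid torus
\[
Y=\bigl\{(\theta,p)\in Z:\ \|p-(\cos2\pi\theta,\sin2\pi\theta)\|<\sin(\pi/m)\bigr\}.
\]
The formula for $m\Sh_i$ has integer coefficients, so it defines a method $\phi$ with values in $Z$. It has Properties 2--4, and $\sum_i\phi_i(v)=m(v(N)-v(\varnothing))$. Multiplication by $m$ is injective on $Y$, because the discs over distinct angles that differ by a multiple of $1/m$ are disjoint. So $\phi$ is admissible.

Suppose that $\ell$ were a link on $Y$. For $a$ near the core circle and small $t\in\R^3$, the difference $\ell(a+t)-\ell(a)$ would depend only on $t$. Being continuous, injective and additive near $0$, it would equal $Lt$ for an invertible linear map $L$. Summing small steps once around the core would give $L(1,0,0)=0$, a contradiction.

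\section{Conclusion}

The uniqueness of Shapley values does not depend on choosing an additive class of explanations. When each attribution has the dimension of the output, recoverability, marginality, symmetry and continuity produce the additive scale themselves. For scalar outputs, and for complete contrasts with at least three features, a designer chooses only a link and a relabeling of the attributions. Methods that differ in substance must give up a property or report more numbers per feature. We leave open how many numbers per feature are required, as $M$ grows, for a contrast that has no link.

\appendix
\section*{Supplementary Material}

Besides textbook facts on covering spaces and Lie groups, we use three results.
\begin{itemize}[leftmargin=*]
\item \emph{Invariance of domain.} A continuous injection between manifolds of equal dimension is a homeomorphism onto an open set.
\item \emph{Hilbert's fifth problem} \cite{gleason,mz}. Every locally Euclidean topological group is a Lie group.
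\item \emph{Its local form} \cite{goldbring}. Every locally Euclidean local group is locally isomorphic to a Lie group. A local group is a Hausdorff space with a two-sided identity, a continuous product defined on an open set, and a continuous two-sided inversion defined on an open neighborhood of the identity, such that $(xy)z=x(yz)$ whenever both sides are defined.
\end{itemize}
Section \ref{app:group} constructs a group from the contrast. Section \ref{app:linked} determines the method once a link is known. Section \ref{app:proofs} combines the two.

\section{From an Admissible Method to a Group}
\label{app:group}

Throughout this section $M\ge2$ and $\phi$ is admissible.

For $R\subseteq N$, extend each game $w$ on $R$ to $N$ by $S\mapsto w(S\cap R)$. A feature outside $R$ then has all contributions equal to $e$, so its attribution does not depend on $w$. It follows that $(\phi_i)_{i\in R}$ is an admissible method for games on $R$. We call it the \emph{restriction} of $\phi$ to $R$.

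\begin{lemma}
\label{lem:top}
Let $P$ be a connected space, $X$ a $k$-manifold and $F:P\times X\to A$ continuous. If $F(p,x)=F(p',x')$ implies $x=x'$, then $F(p,x)$ does not depend on $p$.
\end{lemma}

\begin{proof}
Fix $(p,x)$. The map $F(p,\cdot)$ is injective, so its image is open. For $p'$ near $p$ we therefore have $F(p',x)=F(p,x')$ for some $x'$, and the hypothesis gives $x'=x$. Thus $F(\cdot,x)$ is locally constant on the connected space $P$.
\end{proof}

Write $[y_0,\dots,y_M]$ for the game $S\mapsto y_{|S|}$.

\begin{lemma}
\label{lem:comp}
There is a continuous $H:Y\times Y\to A$, injective in its second argument, with $\phi_i([y_0,\dots,y_M])=H(y_0,y_M)$ for all $i$. Moreover, if
\[
\delta(a,b)=\delta(a',b'),\qquad\delta(b,c)=\delta(b',c'),\qquad\delta(a,c)\in\delta(a',Y),
\]
then $\delta(a,c)=\delta(a',c')$.
\end{lemma}

\begin{proof}
All features of $[y_0,\dots,y_M]$ are interchangeable, so they receive a common attribution. For fixed $y_0$, this attribution determines $y_M$ by recoverability. Lemma \ref{lem:top} with $P=Y^{M-1}$ shows that it does not depend on $y_1,\dots,y_{M-1}$. This proves the first claim.

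The games $[a,b,c,\dots,c]$ and $[a',b',c',\dots,c']$ have the same contributions, so $H(a,c)=H(a',c')$. Choose $c''$ with $\delta(a',c'')=\delta(a,c)$. Comparing $[a,c,\dots,c]$ with $[a',c'',\dots,c'']$ gives $H(a,c)=H(a',c'')$. Hence $c'=c''$.
\end{proof}

By invariance of domain, $(a,b)\mapsto(a,\delta(a,b))$ is a homeomorphism from $Y\times Y$ onto an open set $O\subseteq Y\times Z$, which contains $Y\times\{e\}$. For $(a,z)\in O$, let $a*z$ be the unique $b$ with $\delta(a,b)=z$. This operation is continuous on $O$, and $a*e=a$. If $\delta$ is complete, then $O=Y\times Z$.

\begin{lemma}
\label{lem:group}
Every $o\in Y$ has an open neighborhood $Y_1$ with an open embedding $\lambda$ into a $k$-dimensional Lie group $G$, such that $\lambda(o)=1$ and Equation \ref{eq:grouplink} holds on $Y_1$. If $\delta$ is complete, we can take $Y_1=Y$ and $\lambda(Y)=G$.
\end{lemma}

\begin{proof}
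For $z,z'$ near $e$ define
\[
zz'=\delta\bigl(o,(o*z)*z'\bigr),\qquad z^-=\delta(o*z,o).
\]
These operations are continuous, and $ez=ze=z$ and $zz^-=e$. If $a$ is near $o$ and $z,z'$ are near $e$, then $(a*z)*z'$ is defined and $(a,zz')\in O$. Lemma \ref{lem:comp}, applied to the triples $(o,\,o*z,\,(o*z)*z')$ and $(a,\,a*z,\,(a*z)*z')$, gives
\[
(a*z)*z'=a*(zz').
\]
Hence, for $z,z',z''$ near $e$,
\[
o*\bigl((zz')z''\bigr)=\bigl((o*z)*z'\bigr)*z''=(o*z)*(z'z'')=o*\bigl(z(z'z'')\bigr),
\]
so $(zz')z''=z(z'z'')$. With $z^{--}=(z^-)^-$, it follows that for $z$ near $e$,
\[
z^-z=(z^-z)(z^-z^{--})=\bigl(z^-(zz^-)\bigr)z^{--}=e.
\]
Take an open neighborhood $W$ of $e$ on which all these identities hold, and keep the product and inversion wherever their values lie in $W$. This makes $W$ a locally Euclidean local group. By \cite{goldbring} there is a homeomorphism $\kappa$ from a neighborhood of $e$ onto a neighborhood of $1$ in a Lie group $G$, with $\kappa(zz')=\kappa(z)\kappa(z')$ near $e$.

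Put $\lambda(b)=\kappa(\delta(o,b))$ for $b$ near $o$. The definition of the product gives $\delta(o,a)\,\delta(a,b)=\delta(o,b)$. So $\kappa(\delta(a,b))=\lambda(a)^{-1}\lambda(b)$ for all $a,b$ in a small neighborhood $Y_1$ of $o$. As $\kappa$ is injective, Equation \ref{eq:grouplink} follows.

If $\delta$ is complete, every expression above is defined everywhere and every identity holds everywhere. Then $Z$ is a topological group, hence a Lie group, and we take $G=Z$ and $\lambda=\delta(o,\cdot)$.
\end{proof}

\begin{lemma}
\label{lem:abelian}
If $M\ge3$ or $k=1$, the identity component of the group $G$ in Lemma \ref{lem:group} is abelian.
\end{lemma}

\begin{proof}
Connected one-dimensional Lie groups are abelian, so let $M\ge3$. By restriction we may assume $M=3$. Identify $Y_1$ with $\lambda(Y_1)$. Choose a connected open neighborhood $B=B^{-1}$ of $1$ such that all products of five elements of $B$ lie in $Y_1$. For $a,y\in B$ define
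\[
w_y(S)=\begin{cases}y&\text{if }|S\cap\{2,3\}|=1,\\ 1&\text{otherwise,}\end{cases}
\qquad
v_{y,a}(S)=\begin{cases}a\,w_y(S)&\text{if $S$ contains feature 1,}\\ w_y(S)&\text{otherwise.}\end{cases}
\]
By Equation \ref{eq:grouplink}, features 2 and 3 have the same contributions in $v_{y,a}$ as in $w_y$. The game $w_y$ extends the game $[1,y,1]$ on $\{2,3\}$. Lemma \ref{lem:comp}, applied to the restriction to $\{2,3\}$, therefore shows that $\phi_2(v_{y,a})$ and $\phi_3(v_{y,a})$ depend on neither $y$ nor $a$.

The base value of $v_{y,a}$ is $1$ and its prediction is $a$. By recoverability, $\phi_1(v_{y,a})$ determines $a$. By Lemma \ref{lem:top}, it does not depend on $y$.

The group quotients that represent the contributions of feature 1 are $a$ at $\varnothing$, then $y^{-1}ay$ at both $\{2\}$ and $\{3\}$, and $a$ at $\{2,3\}$. The game $[1,\ a,\ ay^{-1}ay,\ ay^{-1}aya]$ has the same quotients. Hence $\phi_1(v_{y,a})=H(1,ay^{-1}aya)$. Comparing with $y=1$ gives $ay^{-1}aya=a^3$, that is, $ay=ya$. Since $B$ generates the identity component, that component is abelian.
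\end{proof}

\section{From a Link to Shapley Values}
\label{app:linked}

In this section $M\ge2$, the output space is an open convex set $C\subseteq\R^k$, and contributions are the differences $D_iv(S)=v(S\cup i)-v(S)$. The set of games $\Omega=C^{2^N}$ is open and convex.

We first need Young's theorem on $\Omega$. His induction passes through games that may take values outside $C$, so we adapt it. For other restricted domains, see \cite{pinter}.

\begin{lemma}
\label{lem:young}
If $\Psi:\Omega\to(\R^k)^M$ satisfies marginality, symmetry and $\sum_i\Psi_i(v)=v(N)-v(\varnothing)$, then $\Psi=\Sh$.
\end{lemma}

\begin{proof}
The difference $E=\Psi-\Sh$ satisfies marginality, symmetry and $\sum_iE_i=0$. For $\R^k$-valued games, let $(\tau_jw)(S)=w(S\triangle\{j\})$ and $P_j=(I-\tau_j)/2$. These operators commute, $\tau_jP_j=-P_j$, and $D_jP_j=D_j$. The set $K=(C-C)/2$ is convex and $K=-K$. For nonempty $T\subseteq N$, put
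\[
W_T=\{w:2^N\to K\ :\ \tau_jw=-w\text{ for all }j\in T\}.
\]

A \emph{$T$-lift} of $w\in W_T$ is a game $w+m\in\Omega$ with $\tau_jm=m$ for all $j\in T$. Lifts exist. For each $R\subseteq N\setminus T$, write $w(R)=(a-b)/2$ with $a,b\in C$, and set $m(S)=(a+b)/2$ whenever $S\setminus T=R$. For these $S$ we have $w(S)=\pm w(R)$, so $(w+m)(S)\in\{a,b\}$.

For $i\in T$ we have $D_i(w+m)=D_iw$. Hence $\varepsilon_i(w)=E_i(w+m)$ depends neither on the lift nor on the choice of $T\ni i$. A $T$-lift depends on $S\cap T$ only through the parity of its size, so the features in $T$ are interchangeable in it. Therefore
\begin{equation}
\label{eq:lift}
|T|\,\varepsilon_i(w)=-\sum_{j\notin T}E_j(w+m)\qquad(i\in T).
\end{equation}

We prove by downward induction on $|T|$ that $\varepsilon_i=0$ on $W_T$ for all $i\in T$. For $T=N$ this is Equation \ref{eq:lift}. Otherwise fix $w\in W_T$, and for $t\in[0,1]^{N\setminus T}$ let
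\[
w_t=\prod_{j\notin T}\bigl((1-t_j)I+t_jP_j\bigr)\,w.
\]
Each factor is a convex combination of $I$ and $-\tau_j$, so $w_t\in W_T$. Since the factors commute and $D_jP_j=D_j$, the contributions $D_jw_t$ do not depend on $t_j$.

Because $\Omega$ is open, each point of the cube has a neighborhood on which a single $m$ lifts every $w_t$. On an axis-parallel box inside this neighborhood, $E_j(w_t+m)$ does not depend on $t_j$, so its alternating sum over the vertices of the box is zero. By Equation \ref{eq:lift}, the same holds for $\varepsilon_i(w_t)$. By compactness, a fine enough grid divides the cube into such boxes. Adding their alternating sums gives
\[
\sum_{t\in\{0,1\}^{N\setminus T}}(-1)^{\sum_jt_j}\,\varepsilon_i(w_t)=0.
\]
At each vertex $t\ne0$, the game $w_t$ lies in $W_{T'}$ for some $T'\supsetneq T$, and its term vanishes by induction. The remaining term is $\varepsilon_i(w)$, which completes the induction.

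Finally, any $v\in\Omega$ is an $\{i\}$-lift of $P_iv\in W_{\{i\}}$. So $E_i(v)=\varepsilon_i(P_iv)=0$.
\end{proof}

The next lemma replaces the summation hypothesis by recoverability.

\begin{lemma}
\label{lem:linked}
If $\phi:\Omega\to A^M$ is admissible, then $\phi_i=\rho_i\circ\Sh_i$ for continuous maps $\rho_i:C-C\to A$. Each $\rho_i$ is injective on $C-c$ for every $c\in C$, and all the $\rho_i$ agree on $(C-C)/2$.
\end{lemma}

\begin{proof}
For $x\in(\R^k)^M$ write $\langle x\rangle=\sum_ix_iu_i$. A \emph{gauge} on an open set $U\subseteq\Omega$ is a continuous map $\psi:U\to(\R^k)^M$ such that
\begin{enumerate}[label=(\roman*)]
\item for all $i$ and all $v,w\in U$, we have $\psi_i(v)=\psi_i(w)$ if and only if $\phi_i(v)=\phi_i(w)$;
\item $\sum_i\psi_i(v)-v(N)+v(\varnothing)$ is constant on $U$.
\end{enumerate}

\emph{Step 1: gauges exist locally.} Fix $v_0\in\Omega$. Choose an open ball $B$ about $0$ in $\R^k$ such that $v_0+c+\langle x\rangle\in\Omega$ whenever $c,x_1,\dots,x_M\in B$. For $t\in B$ put $\gamma_i(t)=\phi_i(v_0+tu_i)$. Marginality gives
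\begin{equation}
\label{eq:gamma}
\phi_i(v_0+c+\langle x\rangle)=\gamma_i(x_i).
\end{equation}
If $\gamma_i(t)=\gamma_i(t')$, the games $v_0+tu_i$ and $v_0+t'u_i$ have the same base value and attributions, so $t=t'$. Thus $\gamma_i$ is a homeomorphism onto an open subset of $A$.

Let $U$ be the open set of games with $v(\varnothing)-v_0(\varnothing)\in B$ and $\phi_i(v)\in\gamma_i(B)$ for all $i$. It contains $v_0$. On $U$ define $\psi_i=\gamma_i^{-1}\circ\phi_i$, which satisfies (i). By Equation \ref{eq:gamma}, each $v\in U$ has the same base value and attributions as
\[
v_0+\bigl(v(\varnothing)-v_0(\varnothing)\bigr)+\langle\psi(v)\rangle.
\]
By recoverability the two games have the same prediction, which is (ii).

\emph{Step 2: gauges are locally unique up to constants.} Let $\psi$ be any gauge near a game $v_1$. Adding a small $x_iu_i$ to $v_1$ leaves $\psi_j$ unchanged for $j\ne i$, by marginality and (i). By (ii), it adds $x_i$ to $\psi_i$. Using marginality again,
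\[
\psi(v_1+\langle x\rangle)=\psi(v_1)+x\qquad\text{for all small }x.
\]
Let $\psi'$ be another gauge near $v_1$. For $v$ near $v_1$, put $x=\psi(v)-\psi(v_1)$. Then $\psi$ takes the same value at $v$ and at $v_1+\langle x\rangle$. By (i), so do $\phi$ and $\psi'$. Hence $\psi'(v)=\psi'(v_1)+x$, and $\psi'-\psi$ is constant near $v_1$.

\emph{Step 3: gluing.} A gauge plus a constant is a gauge. By Steps 1 and 2, the germs of gauges therefore form a covering space of $\Omega$: over a connected open set carrying a gauge $\psi$, the sheets are the germs of $\psi+x$ for $x\in(\R^k)^M$. Since $\Omega$ is convex, the covering has a section. This is a map $\Psi:\Omega\to(\R^k)^M$ that is a gauge near every point. Subtracting a constant, we arrange that $\Psi(v_*)=0$ for one constant game $v_*$.

\emph{Step 4: $\Psi=\Sh$.} By (ii) and connectedness, $\sum_i\Psi_i(v)=v(N)-v(\varnothing)$. If $D_iv=D_iw$, then $\phi_i$ is constant on the segment from $v$ to $w$. By (i), $\Psi_i$ is locally constant on that segment, so $\Psi_i(v)=\Psi_i(w)$.

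For symmetry, let $\Omega_{ij}$ be the convex set of games in which $i$ and $j$ are interchangeable. If $v_0\in\Omega_{ij}$, then in Step 1
\[
\gamma_i(t)=\phi_i(v_0+tu_i+tu_j)=\phi_j(v_0+tu_i+tu_j)=\gamma_j(t).
\]
The gauge of Step 1 thus has $\psi_i=\psi_j$ on $U\cap\Omega_{ij}$. By Step 2, $\Psi_i-\Psi_j$ is locally constant on $\Omega_{ij}$. It vanishes at $v_*$, hence on all of $\Omega_{ij}$. Lemma \ref{lem:young} now gives $\Psi=\Sh$.

\emph{Step 5: the maps $\rho_i$.} By (i), $\phi_i$ is locally constant on each level set of $\Sh_i$ in $\Omega$. These sets are convex, so $\phi_i=\rho_i\circ\Sh_i$ for some map $\rho_i$ on $\Sh_i(\Omega)$. A Shapley value is a convex combination of differences, so it lies in $C-C$. For $c\in C$ and $t\in C-c$, the game $c+tu_i$ lies in $\Omega$ and has $\Sh_i=t$. Hence $\Sh_i(\Omega)=C-C$ and $\rho_i(t)=\phi_i(c+tu_i)$. This formula shows that $\rho_i$ is continuous on the open set $C-c$, and recoverability shows that it is injective there.

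If $t\in(C-C)/2$, choose $c\in C$ with $c+2t\in C$. Symmetry in the game $c+tu_i+tu_j$ gives $\rho_i(t)=\rho_j(t)$.
\end{proof}

\section{Proofs of the Theorems and Corollaries}
\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\phi$ be admissible. Lemma \ref{lem:group} provides a homeomorphism $\lambda:Y\to G$ satisfying Equation \ref{eq:grouplink}. Take any such $\lambda$ and identify $Y$ with $G$. Feature 1 has quotients $p=v_\varnothing^{-1}v_1$ and $q=v_2^{-1}v_{12}$, as it does in the game $[1,p,pq]$. So $\phi_1(v)=H(1,pq)$, and likewise for feature 2. This is Equation \ref{eq:two} with $\rho=H(1,\cdot)$. The game $(v_\varnothing,v_1,v_2,v_{12})=(1,c,1,c)$ has attributions $(\rho(c^2),\rho(1))$ and prediction $c$. By recoverability, squaring is injective.

Conversely, Equation \ref{eq:two} clearly has Properties 2--4. It is unchanged when all the $v_S$ are multiplied on the left by one element, so to check recoverability we may assume $v_\varnothing=1$. With $c=v_1v_2^{-1}$ and $t=v_{12}$, the attributions determine $ct$ and $c^{-1}t$. They therefore determine $(ct)(c^{-1}t)^{-1}=c^2$. If squaring is injective, they determine $c$ and then $t$.
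\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Fix $o$ and take $\lambda:Y_1\to G$ from Lemma \ref{lem:group}. By Lemma \ref{lem:abelian}, the exponential map $\exp:\R^k\to G$ is a homomorphism and a local homeomorphism. Choose an open ball $C$ about $0$ such that $\exp$ is injective on $C-C$ and $\exp C\subseteq\lambda(Y_1)$. Then $\ell=(\exp|_C)^{-1}\circ\lambda$ is a link on $\lambda^{-1}(\exp C)$.

Apply Lemma \ref{lem:linked} to the games with values in this set, using $\ell$ as coordinate. The maps $\rho_i$ agree and are injective on $C=(C-C)/2$. Since $C/2-C/2=C$, the claim holds with $Y_0=\ell^{-1}(C/2)$.

(b) Now $\lambda$ maps $Y$ homeomorphically onto $G$, so $G$ is connected. It is abelian by Lemma \ref{lem:abelian}, hence isomorphic to $\R^p\times(\R/\mathbb Z)^{k-p}$ for some $p$. Restrict $\phi$ to two features. The proof of Theorem \ref{thm:two} shows that squaring in $G$ is injective, so $p=k$. Thus $\lambda$ is a link onto $\R^k$, and Lemma \ref{lem:linked} with $C=\R^k$ gives the claim.

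(c) Two links $\ell,\ell'$ on one interval differ by an affine map. Indeed, $\ell(b)$ is the midpoint of $\ell(a)$ and $\ell(c)$ exactly when $\delta(a,b)=\delta(b,c)$, so the continuous map $\ell'\circ\ell^{-1}$ preserves midpoints.

By (a), we can cover $Y$ by open intervals $I_n$, $n\in\mathbb Z$, each carrying a link, such that consecutive intervals overlap and the others are disjoint. Starting from $I_0$, adjust the links successively by affine maps so that they agree on the overlaps. The result is a continuous, locally injective, hence strictly monotone map $\ell:Y\to\R$. Use it as coordinate, so that $Y$ is an open interval $C$ and the identity is a link on each $I_n$. We must show that it is a link on $C$.

Given $a,b\in C$, choose points $a=a_0,a_1,\dots,a_s=b$ with each consecutive pair in a common $I_n$. For all small $t$ and all $r<s$,
\[
\delta(a_r+t,a_{r+1}+t)=\delta(a_r,a_{r+1})\qquad\text{and}\qquad\bigl(a+t,\delta(a,a_{r+1})\bigr)\in O,
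\]
the second statement because $O$ is open. Lemma \ref{lem:comp} and induction on $r$ give $\delta(a+t,a_r+t)=\delta(a,a_r)$ for all $r\le s$. As $a$ and $b$ were arbitrary, $t\mapsto\delta(a+t,b+t)$ is locally constant, hence constant, on the interval where it is defined.

So $\delta(a,b)=\eta(b-a)$ for some $\eta:C-C\to\R$. This function is continuous and injective on each of the open intervals $C-a$, which cover $C-C$. It is therefore strictly monotone, and $\ell$ is a link on $Y$. Lemma \ref{lem:linked} gives maps $\rho_i$, which are strictly monotone for the same reason as $\eta$.

For the converse, Equation \ref{eq:main} is continuous and symmetric. It satisfies marginality by Equation \ref{eq:link}. Since the Shapley values of $\ell\circ v$ sum to $\ell(v(N))-\ell(v(\varnothing))$, the right side of Equation \ref{eq:decoder} recovers the prediction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:classic}]
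Subtraction on $\R$ is complete and its links are affine, so the first claim follows from Theorem \ref{thm:main}(b) and the converse.

Consistency says that $D_iv\le D_iw$ implies $\phi_i(v)\le\phi_i(w)$, which gives marginality. The summation condition gives recoverability. Together with marginality, it also gives $\phi_i(w+tu_i)=\phi_i(w)+t$. For $t=\max_S|D_iv(S)-D_iw(S)|$ we have $D_i(w-tu_i)\le D_iv\le D_i(w+tu_i)$, so $|\phi_i(v)-\phi_i(w)|\le t$. The method is therefore continuous, hence admissible. On the game $S\mapsto t|S|$, the summation condition reads $M\rho(t)=Mt$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
(a) If $\delta$ has a link on $Y$, then $\delta(a,b)=\delta(c,d)$ implies $\delta(b,a)=\delta(d,c)$. The certainty factor has $\delta(\frac15,\frac35)=\delta(\frac35,\frac45)=\frac12$, but $\delta(\frac35,\frac15)=-\frac23$ and $\delta(\frac45,\frac35)=-\frac14$. Apply Theorem \ref{thm:main}(c).

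(b) The contrast is $a^{-1}b$ in the group $Y=Z=\R\times(0,\infty)$ with product $(\mu,\sigma)(\mu',\sigma')=(\mu+\sigma\mu',\sigma\sigma')$, so it is complete. Squaring sends $(\mu,\sigma)$ to $((1+\sigma)\mu,\sigma^2)$ and is injective, so Theorem \ref{thm:two} gives a method for $M=2$. For $M\ge3$, Theorem \ref{thm:main}(b) would give a link on $Y$. From $\delta(1,b)=\delta(a,ab)$ we would get $\ell(ab)=\ell(a)+\ell(b)-\ell(1)$, which is symmetric in $a$ and $b$. This is impossible, because the group is not commutative.

(c) Each set $\delta(a,Y)$ is open, compact and connected, and contains $e$. It is therefore the component of $e$ in $Z$, and replacing $Z$ by that component makes $\delta$ complete. Restricting an admissible method to two features would, by Theorem \ref{thm:two}, make $Y$ a compact connected Lie group with injective squaring. But such a group of positive dimension contains a circle subgroup, and so has an element of order two.
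\end{proof}

\end{document}
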